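# Optimal estimation of well-conditioned linear non-Gaussian acyclic models from incomplete records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact graph recovery for a linear non-Gaussian acyclic model (LiNGAM) on $p$ variables when each record contains only some of the variables, possibly just two. The pattern of observation is arbitrary but does not depend on the values. We assume sub-Gaussian errors, covariance eigenvalues bounded above and below, edge weights of magnitude at least $\beta$, and errors whose departures from Gaussianity are all of order $\nu$. A polynomial-time algorithm then recovers the graph with probability $1-\delta$ once every *pair* of variables has been recorded together a constant times $\log(p/\delta)/(\beta\nu)^2$ times. It needs neither faithfulness nor knowledge of the indegree. For small $\beta$ and $\nu$, a lower bound of the same order holds whenever the pairs are covered about equally often, which includes complete data. Thus, at equal pair counts, seeing three or more variables together saves at most a constant factor in the worst case.

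## 1 Main Objectives and Outline

- Determine the sample complexity of learning a well-conditioned sub-Gaussian LiNGAM from incomplete records.
- Attain it in polynomial time with averages of functions of at most two variables.
- Derive the separation between correct and incorrect parent sets from edge strength and non-Gaussianity, with constants free of the dimension, depth and indegree.

Section 2 sets up the problem and Section 3 reviews earlier work. Sections 4–6 give the population theory, the algorithm and its guarantees. Proofs are in the appendices.

## 2 Introduction

Oh, Han and Park (2025) showed that a LiNGAM with maximum indegree $d_{in}$ can be learned from tests that each involve $d_{in}+2$ variables. Under regularity conditions, their algorithm OptLiNGAM needs the optimal number $d_{in}\log(p/d_{in})$ of complete records. It searches over subsets of variables, and they ask for a computationally efficient method with similar sample size.

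Since the tests are local, one may ask how much of each record is needed. This matters for split questionnaires, limited measurement panels and missing entries. If each entry is retained independently with probability $\omega$, a given test can use only a fraction $\omega^{d_{in}+2}$ of the records. If records contain two variables, no residual on several parents can be computed, and each observed pair may be confounded by all other variables.

We show that, under the conditions below, the relevant quantity is the number of times that pairs are recorded together. In particular, the cost of random missingness is $\omega^{-2}$ at every indegree.

### Definitions

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, $p\ge2$, and let
$$X=BX+\epsilon=A\epsilon,\qquad A=(I-B)^{-1},$$
where $B_{jk}\ne0$ exactly when $k\in\mathrm{Pa}(j)$. The errors are independent and centered, with variances $\sigma_k^2$. Write $\Sigma=\mathrm{Cov}(X)$. A set $R\subset V$ is *ancestral* if it contains the parents of its members. The topological layers of $G$ are obtained by repeatedly removing all source nodes.

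A *design* is a list of subsets $O_1,\dots,O_n$ of $V$. We observe $X^{(i)}_{O_i}$ for independent copies $X^{(i)}$ of $X$. Put
$$n_{ab}=\#\{i:a,b\in O_i\},\qquad m=\min_{a\ne b}n_{ab},\qquad \bar m=\binom p2^{-1}\sum_{a<b}n_{ab}.$$

For $|t|\le1/\sigma_k$, the characteristic function of $\epsilon_k$ is within $1/2$ of $1$. On this interval define
$$\psi_k(t)=\log\mathbb Ee^{\mathrm it\epsilon_k},\qquad h_k(t)=\sigma_k^2+\psi_k''(t).$$
Then $h_k(0)=0$, and $h_k$ vanishes near zero only if $\epsilon_k$ is Gaussian.

### Regularity conditions

Let $K>0$, $\lambda\ge2$, $\kappa\ge1$ and $\beta,\nu\in(0,1]$. The class $\mathcal F_p(K,\lambda,\kappa,\beta,\nu)$ consists of the models satisfying the following.

- **(A1)** Every error has sub-Gaussian norm at most $K$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$.
- **(A3)** Every nonzero entry of $B$ has magnitude at least $\beta$.
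- **(A4)** For every $k$, $\ \max_{0\le t\le\lambda^{-2}}|h_k(t)|\ge\nu$ and $\max_{|t|\le1/\lambda}|h_k'(t)|\le\kappa\nu$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(K,\lambda)$.

Conditions (A1) and (A2) give $|h_k'|\le C$ on $|t|\le1/\sigma_k$. The second half of (A4) therefore always holds with $\kappa=C/\nu$, and is no restriction when $\nu$ is fixed. Keeping $\kappa$ bounded as $\nu\to0$ means that the errors approach Gaussianity at comparable speeds. Effects along different paths are allowed to cancel.

## 3 Recent Works on LiNGAMs

**Complete records.** DirectLiNGAM (Shimizu et al., 2011) repeatedly finds a source and regresses it out. High-dimensional guarantees were obtained by Wang and Drton (2020) under parental faithfulness and by Zhao et al. (2022) under incoherence. OptLiNGAM avoids both conditions, but relies on a separation constant for its independence test. Oh et al. (2026) treat feedback under tail and eigenvalue conditions like (A1)–(A2), again with separation margins. For $p=2$, Jin (2026) found the sharp rate in edge strength and non-Gaussianity. With that paper's measure of non-Gaussianity, it is $\log(1/\delta)/(\beta\nu)^2$ when the error scales are uninformative.

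**Incomplete records.** Huang et al. (2020) give identifiability conditions and estimators for linear non-Gaussian models observed through data sets with different variables. Loh and Wainwright (2012) analyze sparse regression with missing entries. I know of no earlier minimax result for LiNGAM with incomplete records.

**Ideas used here.**

- Schkoda et al. (2024) locate sources through rank conditions on cumulants of pairs and remove their contributions recursively. Their guarantees are generic and asymptotic. Our score is a characteristic-function analogue of their rank-one condition.
- Hessians of the log characteristic function were used for source separation by Yeredor (2000). Identity (3) below is related to ancestor regression (Schultheiss and Bühlmann, 2023).
- Our regression routine uses unbiased gradients from partial records, as do Cesa-Bianchi et al. (2011). Our selection routine is a block version of forward–backward selection (Zhang, 2011).
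- The lower bound uses the moment comparison of Gaussian mixtures, as in Wu and Yang (2020).

## 4 New Properties of LiNGAMs

For $j\notin S$, write the residual of $X_j$ on $X_S$ as $e_{j,S}=(w^{j,S})^\top X$, and put $g^{j,S}=\Sigma w^{j,S}$. Then $g^{j,S}$ vanishes on $S$, and its $j$th entry is $\mathrm{Var}(e_{j,S})$. We abbreviate $w^k=w^{k,\mathrm{Pa}(k)}$, which is row $k$ of $I-B$, and $g^k=\Sigma w^k$.

### Effect removal from pairs

For $|t|\le1/\lambda$, the function $\varphi_j(t)=\mathbb Ee^{\mathrm itX_j}$ has modulus at least $1/2$. Define
$$\mathrm{Cov}_{j,t}(Y,Z)=\frac{\mathbb E[YZe^{\mathrm itX_j}]}{\varphi_j(t)}-\frac{\mathbb E[Ye^{\mathrm itX_j}]\,\mathbb E[Ze^{\mathrm itX_j}]}{\varphi_j(t)^2},$$
$$F_{jl}(t)=\Sigma_{jl}-\mathrm{Cov}_{j,t}(X_j,X_l),\qquad H_{jl}(t)=\Sigma_{ll}-\mathrm{Cov}_{j,t}(X_l,X_l).\tag{1}$$
Both functions depend only on the law of $(X_j,X_l)$.

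**Proposition 1.** *Under (A1)–(A2), for $|t|\le1/\lambda$,*
$$F_{jl}(t)=\sum_kA_{jk}A_{lk}h_k(tA_{jk}),\qquad H_{jl}(t)=\sum_kA_{lk}^2h_k(tA_{jk}),\tag{2}$$
$$A_{lk}=g^k_l/g^k_k,\qquad h_k(t)=\sum_lw^k_lF_{kl}(t).\tag{3}$$

Once the parents of $k$ are known, (3) recovers the $k$th terms of (2) from pairs. It uses no estimate made for another node. This will keep errors from compounding along the graph.

### Dependency score

For an ancestral set $R$, define
$$\begin{aligned}F^R_{jl}(t)&=F_{jl}(t)-\sum_{k\in R}A_{jk}A_{lk}h_k(tA_{jk}),\\ H^R_{jl}(t)&=H_{jl}(t)-\sum_{k\in R}A_{lk}^2h_k(tA_{jk}).\end{aligned}\tag{4}$$
Let $\mathcal T$ consist of $\lceil\kappa\rceil+1$ equally spaced points from $0$ to $\lambda^{-2}$. For $j\notin R$ and $S\subset R$, put $\rho_l=g^{j,S}_l/g^{j,S}_j$ and
$$\mathcal S_R(j,S)=\max_{t\in\mathcal T,\ l\in V}\max\Big\{|F^R_{jl}(t)-\rho_lF^R_{jj}(t)|,\ |H^R_{jl}(t)-\rho_lF^R_{jl}(t)|\Big\}.\tag{5}$$

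**Theorem 2 (Uniform separation).** *There is $c_*=c_*(K,\lambda)>0$ such that the following holds under (A1)–(A4), for every ancestral $R$, every $j\notin R$ and every $S\subset R$.*

*(i) If $\mathrm{Pa}(j)\subset S$, then $\mathcal S_R(j,S)=0$.*

*(ii) Otherwise, $\mathcal S_R(j,S)\ge c_*\beta\nu/\kappa$.*

### Example

Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$ and $X_3=X_2-X_1+\epsilon_3$, with identically distributed errors and $h_k=h$. Cancellation makes $X_3$ independent of its parent $X_1$.

- Take $R=S=\emptyset$ and $j=3$. Then $F_{33}=2h$, $F_{32}=H_{32}=h$ and $\rho_2=1/2$. The first difference in (5) vanishes, but the second equals $h/2$. Node 3 is rejected.
- Take $R=S=\{1\}$ and $j=2$. Then $F^R_{22}=F^R_{23}=H^R_{23}=h$ and $\rho_3=1$. The score is zero, and node 2 is accepted.

## 5 Proposed Algorithm

The inputs are the data and $(K,\lambda,\kappa,\delta)$. The values of $\beta$, $\nu$ and $d_{in}$ are not used. The constants $C_1,C_2,C_3$ depend only on $(K,\lambda)$ and are fixed in the proof. Set
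$$L=\log\frac{p\kappa}{\delta},\qquad \eta=\sqrt{\frac{C_1L}{m}},\qquad T=\Big\lceil\lambda^2\log\frac{20\lambda^3}{\eta}\Big\rceil,\qquad s=\min\Big\{p,\Big\lfloor\frac1{2\eta^2}\Big\rfloor\Big\},$$
$$\beta_0=C_2\eta,\qquad \alpha_1=\frac{\beta_0}{2\lambda},\qquad \alpha_2=\frac{\beta_0}{16\lambda^2}.$$

**Splitting.** Assign each record independently to at most one batch. Batches $(1,0)$, $(2,0)$ and $*$ each have probability $1/5$. For $a\in\{1,2\}$ and $1\le r\le T$, batch $(a,r)$ has probability $(r^{-2}+T^{-1})/15$.

Within a batch, an expectation involving one or two variables is estimated by the average over records that contain those variables. Batch $(a,r)$ gives an estimate $\widehat\Sigma^{a,r}$ of $\mathbb EXX^\top$. Batch $*$ gives $\widehat F$ and $\widehat H$ through (1).

**Regression, $\mathrm{Reg}_a(j,S)$.** Let $P_S$ be the coordinate projection onto $S$, and let $z^{(T)}$ be the $j$th unit vector. For $r=T,\dots,1$, set
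$$z^{(r-1)}=z^{(r)}-\lambda^{-1}P_S\widehat\Sigma^{a,r}z^{(r)}.$$
If the result has norm above $4\lambda^3$, reset it to the $j$th unit vector. Return $\hat w=z^{(0)}$ and $\hat g=\widehat\Sigma^{a,0}\hat w$.

Using a fresh batch at each step avoids the bias caused by inverting a covariance matrix assembled from different records.

**Selection, $\mathrm{Select}(j,R)$.** Start from $S=\emptyset$ and repeat the following $\lceil\eta^{-2}\rceil$ times.

1. Compute $(\hat w,\hat g)=\mathrm{Reg}_1(j,S)$.
2. Let $I^+=\{l\in R\setminus S:|\hat g_l|>\alpha_1\}$ and $I^-=\{l\in S:|\hat w_l|\le\alpha_2\}$.
3. Replace $S$ by $(S\cup I^+)\setminus I^-$. If $|S|>s$, stop and return $\emptyset$.

Return the final $S$.

### MarginLiNGAM Algorithm

Initialize $R=\emptyset$. While $R\ne V$, perform three steps.

**Step (1): Candidate parents.** For each $j\notin R$, compute $\widehat S_j=\mathrm{Select}(j,R)$ and $(\hat w^j,\hat g^j)=\mathrm{Reg}_2(j,\widehat S_j)$.

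**Step (2): Next layer.** Compute $\widehat{\mathcal S}_R(j,\widehat S_j)$ from (4)–(5), using $\widehat F,\widehat H,\hat g^j$ and the stored $\widehat A_{\cdot k},\hat h_k$ for $k\in R$. Accept every $j$ whose score is at most $C_3\eta$.

**Step (3): Update.** Add each accepted node $k$ to $R$ and store
$$\widehat{\mathrm{Pa}}(k)=\widehat S_k,\qquad \widehat A_{lk}=\mathrm{soft}(\hat g^k_l/\hat g^k_k),\qquad \hat h_k(\cdot)=\sum_l\hat w^k_l\widehat F_{kl}(\cdot),$$
where $\mathrm{soft}(x)=\mathrm{sign}(x)(|x|-8\lambda^3\eta)_+$.

**Return** the graph $\widehat G$ with these parent sets, and $\widehat B_{kl}=-\hat w^k_l$ for $l\ne k$. Report failure if a round accepts no node or a denominator vanishes.

## 6 Theoretical Results

**Theorem 3 (Recovery under an arbitrary design).** *There is $C_0=C_0(K,\lambda)$ such that the following holds for every $\delta\in(0,1/2]$, every model in $\mathcal F_p(K,\lambda,\kappa,\beta,\nu)$ and every fixed design. If*
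$$m\ \ge\ C_0\,\frac{\kappa^2\log(p\kappa/\delta)}{\beta^2\nu^2},\tag{6}$$
*then, with probability at least $1-\delta$, MarginLiNGAM returns $\widehat G=G$ and $\max_{k\ne l}|\widehat B_{kl}-B_{kl}|\le\eta$. It uses a number of arithmetic operations and elementary function evaluations that is polynomial in $(n,p)$.*

For the converse we need the class to contain certain explicit models. This holds when
$$K\ge4,\qquad\lambda\ge3,\qquad\kappa\ge3\lambda^3,\qquad\beta\le1/2,\qquad\nu\le(2\lambda)^{-4}.\tag{7}$$

**Lemma 4 (Lower bound for any estimator).** *Assume (7). For every fixed design, every collection $\mathcal M$ of disjoint pairs of nodes and every estimator,*
$$\sup_{\mathcal F_p}P(\widehat G\ne G)\ \ge\ 1-\exp\Big(-\frac14\sum_{\{a,b\}\in\mathcal M}e^{-C\beta^2\nu^2n_{ab}}\Big).$$

**Corollary 5 (Optimality).** *Assume (7) and $\delta\le1/100$. Implied constants below depend only on $(K,\lambda,\kappa)$.*

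*(i) For a fixed design, worst-case error at most $\delta$ requires*
$$\bar m\gtrsim\frac{\log(p/\delta)}{\beta^2\nu^2}\qquad\text{and}\qquad m\gtrsim\frac{\log(1/\delta)}{\beta^2\nu^2}.$$
*Hence (6) is optimal up to constants when $\bar m=O(m)$, and up to a factor of order $\log p$ for every design.*

*(ii) Let $O_1,\dots,O_n$ be i.i.d. and independent of the data, with each pair included with probability $\varrho>0$. The least $n$ at which worst-case error $\delta$ is achievable satisfies*
$$n\ \asymp\ \frac{\log(p/\delta)}{\varrho\,\beta^2\nu^2},$$
*and MarginLiNGAM attains this order.*

Part (ii) covers complete data ($\varrho=1$), independently retained entries ($\varrho=\omega^2$), and uniformly random panels of $k\ge2$ variables ($\varrho\asymp k^2/p^2$).

### Comparison to existing algorithms

Conditions (A2)–(A3) force $d_{in}\le\lambda^2/\beta^2$. Thus $\beta\asymp d_{in}^{-1/2}$ is the largest order of edge strength compatible with indegree $d_{in}$. At that strength, with the other parameters fixed, (6) asks for order $d_{in}\log p$ records per pair. This has the order $d_{in}\log(p/d_{in})$ whenever $d_{in}\le p^{1-c}$.

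| Method | Data | Sample size | Distinguishing condition |
|---|---|---|---|
| MarginLiNGAM | any fixed design | $\log p/(\beta\nu)^2$ per pair | (A1)–(A4), fixed $K,\lambda,\kappa$ |
| OptLiNGAM | complete | $d_{in}\log(p/d_{in})$ | assumed test separation |
| Zhao et al. | complete | polynomial in depth, Markov blanket size and $\log p$ | incoherence |
| Wang and Drton | complete | a power of $\log p$ | parental faithfulness |

The last three rows follow Oh et al. (2025), and the model classes differ between rows.

## 7 Discussion

**Summary.** On the class (A1)–(A4), with $(K,\lambda,\kappa)$ fixed and in the range (7), records of two variables achieve the complete-data rate per pair, in polynomial time. For this class, the case of complete data also answers the computational question of Oh et al. (2025).

**Future works.**

- The factor $\kappa^2$ in (6) is not shown to be necessary. Without the second half of (A4), our upper bound scales as $\nu^{-4}$ up to a logarithm, while the lower bound scales as $\nu^{-2}$.
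- Heavy tails, value-dependent missingness and distribution shifts between records are not covered.
- The constants are not optimized, and the algorithm has not been evaluated numerically.

## References

- Cesa-Bianchi, N., Shalev-Shwartz, S., & Shamir, O. (2011). Efficient learning with partially observed attributes. *JMLR*, 12.
- Huang, B., Zhang, K., Gong, M., & Glymour, C. (2020). Causal discovery from multiple data sets with non-identical variable sets. *AAAI*.
- Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. arXiv:2608.15840.
- Loh, P.-L., & Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40.
- Oh, S., Han, S., & Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.
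- Oh, S., Han, S., & Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.
- Schkoda, D., Robeva, E., & Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- Schultheiss, C., & Bühlmann, P. (2023). Ancestor regression in linear structural equation models. *Biometrika*, 110.
- Shimizu, S., et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107.
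- Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.
- Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing*, 80.
- Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57.
- Zhao, R., He, X., & Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23.

## Appendix A: Preliminaries

Unmarked norms are Euclidean norms for vectors and operator norms for matrices. We use four standard facts.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $\xi$ has independent centered coordinates of sub-Gaussian norm at most $K$, then $|\xi^\top Q\xi-\mathbb E\xi^\top Q\xi|\le C(\|Q\|_F\sqrt x+\|Q\|x)$ with probability at least $1-2e^{-x}$.
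- **Bernstein** (Vershynin, 2018). If independent real $Y_i$ have sub-exponential norms at most $b_i$, then $|\sum_i(Y_i-\mathbb EY_i)|\le C(\|b\|\sqrt x+\|b\|_\infty x)$ with probability at least $1-2e^{-x}$.
- **Nets** (Vershynin, 2018). There is a set of at most $5^q$ unit vectors $v\in\mathbb R^q$ such that $\|z\|\le2\max_v|v^\top z|$ for all $z$.
- **Bretagnolle–Huber** (Tsybakov, 2009). The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P,P')}$.

Since $w^{j,S}_j=1$ and $\|w^{j,S}\|^2/\lambda\le\mathrm{Var}(e_{j,S})\le\Sigma_{jj}\le\lambda$, we have
$$\mathrm{Var}(e_{j,S}),\ \sigma_k^2\in[1/\lambda,\lambda],\qquad\|w^{j,S}\|\le\lambda,\qquad\|w^k\|_1\le\lambda^2/\beta.\tag{8}$$
The last bound holds because the nonzero entries of $w^k$ have magnitude at least $\beta$. Cauchy–Schwarz gives $|\rho_l|\le\lambda$. Also $\Sigma=A\,\mathrm{diag}(\sigma_k^2)A^\top$ gives $\|A\|\le\lambda$.

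## Appendix B: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** For $|t|\le1/\lambda$ we have $\sigma_k|tA_{jk}|\le\lambda^{-1/2}<1$. Hence $x\mapsto\sum_k\psi_k((A^\top x)_k)$ is a logarithm of the characteristic function of $X$ near $t$ times the $j$th unit vector. Differentiating twice at that point gives
$$-\mathrm{Cov}_{j,t}(X_a,X_b)=\sum_kA_{ak}A_{bk}\psi_k''(tA_{jk}).$$
Adding $\Sigma_{ab}=\sum_kA_{ak}A_{bk}\sigma_k^2$ proves (2). For (3), use $g^k_l=\mathrm{Cov}(X_l,\epsilon_k)=A_{lk}\sigma_k^2$ and $\sum_lw^k_lA_{lk'}=1\{k=k'\}$. ∎

Write $F_{k\cdot}(t)=(F_{kl}(t))_l$. From (2), $|h_k'|\le C$ and $\|A\|\le\lambda$,
$$F_{k\cdot}(0)=0,\qquad\|F_{k\cdot}(t)-F_{k\cdot}(t')\|\le C|t-t'|\quad\text{for }|t|,|t'|\le1/\lambda.\tag{9}$$

**Proof of Theorem 2(i).** Here $e_{j,S}=\epsilon_j$, so $\rho_l=A_{lj}$. All proper ancestors of $j$ lie in $R$, and $h_k(0)=0$. Therefore $F^R_{jl}=A_{lj}h_j$ and $H^R_{jl}=A_{lj}^2h_j$, and the score vanishes. ∎

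**Proof of Theorem 2(ii).** Suppose the score is at most $\tau=\varepsilon^2\beta\nu/\kappa$. We derive a contradiction when $\varepsilon$ is small in terms of $\lambda$.

By (A4) and the spacing of $\mathcal T$, we can fix $t\in\mathcal T$ with $|h_j(t)|\ge\nu/2$. Put $a_{lk}=A_{lk}\sigma_k$, so that $\sum_ka_{lk}^2\le\lambda$. Expand $e_{j,S}=\sum_ku_k\epsilon_k/\sigma_k$. Since $S$ lies in the ancestral set $R$, we have $u_k=a_{jk}$ for $k\notin R$. Define
$$\theta_k=1\{k\notin R\}\,h_k(tA_{jk})/\sigma_k^2.$$
By (A4) and (8), $|\theta_k|\le\kappa\nu|u_k|$ and $|\theta_j|\ge\nu/(2\lambda)$.

Abbreviate $F_l=F^R_{jl}(t)$, $H_l=H^R_{jl}(t)$ and $g=g^{j,S}$. Then
$$F_l=\sum_ka_{lk}a_{jk}\theta_k=\sum_ka_{lk}u_k\theta_k,\qquad H_l=\sum_ka_{lk}^2\theta_k,\qquad g_l=\sum_ka_{lk}u_k.$$
Set $\bar\theta=F_j/g_j$. The first part of the score says that $|F_l-\bar\theta g_l|\le\tau$ for all $l$.

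*Step 1: each $\theta_k$ is close to $0$ or to $\bar\theta$.* We have
$$\sum_lw^k_l(F_l-\bar\theta g_l)=\sigma_ku_k(\theta_k-\bar\theta).$$
By (8), this gives $|u_k||\theta_k-\bar\theta|\le C\varepsilon^2\nu/\kappa$. Let $J=\{k:|u_k|>\varepsilon/\kappa\}$. Then $|\theta_k-\bar\theta|\le C\varepsilon\nu$ on $J$, and $|\theta_k|\le\varepsilon\nu$ off $J$.

As $u_j=\sigma_j$, we have $j\in J$, and hence $|\bar\theta|\ge\nu/(4\lambda)$. Consequently
$$|\theta_k-\bar\theta\,1\{k\in J\}|\le C\varepsilon|\bar\theta|\qquad\text{for all }k.\tag{10}$$
Since $\theta_k=0$ on $R$, the sets $J$ and $R$ are disjoint.

*Step 2: $J=\{j\}$.* Suppose $l\in J\setminus\{j\}$. Then $a_{jl}=u_l\ne0$, so $l$ is an ancestor of $j$, and acyclicity gives $a_{lj}=0$.

Let $\mathcal D$ be the Gram determinant of $(a_{jk})_{k\in J}$ and $(a_{lk})_{k\in J}$. By Cauchy–Binet,
$$\mathcal D\ge(a_{jj}a_{ll}-a_{jl}a_{lj})^2=\sigma_j^2\sigma_l^2\ge\lambda^{-2}.$$
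By (10), $|(F_jH_l-F_l^2)/\bar\theta^2-\mathcal D|\le C\varepsilon$ and $|F_j|+|F_l|\le C|\bar\theta|$. On the other hand,
$$|F_jH_l-F_l^2|=|F_j(H_l-\rho_lF_l)-F_l(F_l-\rho_lF_j)|\le C|\bar\theta|\tau\le C\varepsilon^2|\bar\theta|^2.$$
These bounds are incompatible for small $\varepsilon$.

*Step 3: an omitted parent is detected.* Let $y_l=B_{jl}1\{l\notin S\}$. By hypothesis $y\ne0$, and (A3) gives $\|y\|_1\le\|y\|^2/\beta$.

Let $Y$ be the residual of $y^\top X$ on $X_S$. The error $\epsilon_j$ is independent of $X_{S\cup\mathrm{Pa}(j)}$, so $e_{j,S}=\epsilon_j+Y$ and
$$y^\top g=\mathrm{Var}(Y)=\sum_{k\ne j}u_k^2\ \ge\ \|y\|^2/\lambda.$$
The inequality follows from (A2), since the coefficient vector of $Y$ agrees with $y$ off $S$.

Next, $y^\top X=X_j-\epsilon_j-\sum_{l\in S}B_{jl}X_l$. Thus, for $k\notin R$, we have $\sum_ly_la_{lk}=u_k1\{k\ne j\}$. By (10) and Step 2,
$$\Big|\sum_ly_lF_l\Big|=\Big|\sum_{k\ne j}u_k^2\theta_k\Big|\le C\varepsilon|\bar\theta|\,\mathrm{Var}(Y).$$
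It follows that
$$c\nu\|y\|^2\le\Big|\sum_ly_l(F_l-\bar\theta g_l)\Big|\le\|y\|_1\tau\le\varepsilon^2\nu\|y\|^2,$$
which is false for small $\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

We choose $C_1,C_2,C_3,C_0$ sufficiently large, in that order. The unnumbered constants do not depend on these choices. Condition (6) says that $\eta\le\sqrt{C_1/C_0}\,\beta\nu/\kappa$. We may therefore assume that $\eta$ is small, that $\beta_0\le\beta$, and that
$$2C_3\eta<c_*\beta\nu/\kappa.\tag{11}$$

**The split.** We require that every pair occur at least $m/10$ times in each of the batches $(1,0),(2,0),*$, and at least
$$m_r=m(r^{-2}+T^{-1})/30$$
times in each batch $(a,r)$ with $r\ge1$. By Chernoff's bound, this fails with probability at most $p^2(2T+3)e^{-m/(120T)}$. Since $\eta^2T^2\le C$, we have $m/T\ge cC_1LT$, so the failure probability is at most $\delta/4$.

Condition on a split with this property. The batches are then independent and have fixed designs.

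### C.1 Concentration of pairwise averages

**Lemma 6.** *Suppose a batch contains every pair at least $m'$ times. Fix real unit vectors $u,v$, nodes $j,l$, and $|t|\le1/\lambda$.*

*(i) For $x>0$, with probability at least $1-2e^{-x}$,*
$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\big(\sqrt{x/m'}+x/m'\big).$$

*(ii) For $1\le x\le cm'$, with probability at least $1-Ce^{-x}$,*
$$|v^\top(\widehat F_{j\cdot}(t)-F_{j\cdot}(t))|+|\widehat H_{jl}(t)-H_{jl}(t)|\le C\sqrt{x/m'}.$$

**Proof.** Let $n'_{ab}\ge m'$ be the counts in the batch, including the case $a=b$.

(i) The estimate $\widehat\Sigma$ is unbiased, and $u^\top\widehat\Sigma v=\sum_iX^{(i)\top}Q_iX^{(i)}$ with $(Q_i)_{ab}=u_av_b1\{a,b\in O_i\}/n'_{ab}$. These matrices satisfy
$$\sum_i\|Q_i\|_F^2=\sum_{a,b}\frac{u_a^2v_b^2}{n'_{ab}}\le\frac1{m'},\qquad\|Q_i\|\le\|Q_i\|_F\le\frac1{m'}.$$
Apply Hanson–Wright to the stacked errors and the block diagonal matrix with blocks $A^\top Q_iA$.

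(ii) Write $\widehat{\mathbb E}$ for the batch averages. If $|f(z)|\le1+|z|$, then
$$\sum_bv_b\widehat{\mathbb E}[X_bf(X_j)]=\sum_i\big(v^{(i)\top}X^{(i)}\big)f(X^{(i)}_j),\qquad v^{(i)}_b=\frac{v_b1\{j,b\in O_i\}}{n'_{jb}}.$$
The $i$th summand is a product of two sub-Gaussian variables and has sub-exponential norm at most $C\|v^{(i)}\|$. Moreover, $\sum_i\|v^{(i)}\|^2\le1/m'$ and $\|v^{(i)}\|\le1/m'$. Bernstein's inequality, applied to real and imaginary parts, bounds the deviation by $C\sqrt{x/m'}$.

Use this for $f(z)=z$, $e^{\mathrm itz}$ and $ze^{\mathrm itz}$. Every other ingredient of $v^\top\widehat F_{j\cdot}$ and $\widehat H_{jl}$ is an average of at least $m'$ independent sub-exponential variables, and obeys the same bound. All the means are bounded by $C$, and $|\varphi_j(t)|\ge1/2$. Substitution in (1) proves the claim. ∎

### C.2 Regression

**Lemma 7.** *Fix $a$, $j$, a set $S\not\ni j$ with $|S|\le s$, a unit vector $v$, and $1\le q\le2s$. With probability at least $1-e^{-30qL}$, the output of $\mathrm{Reg}_a(j,S)$ satisfies*
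$$|v^\top(\hat w-w^{j,S})|\le\eta\sqrt q,\qquad|v^\top(\hat g-g^{j,S})|\le2\lambda\eta\sqrt q.$$

**Proof.** Put $w=w^{j,S}$, $N_r=\widehat\Sigma^{a,r}-\Sigma$ and $y=\eta\sqrt q\le1$. Then $m=C_1qL/y^2$. We follow only the last
$$T'=\lceil\lambda^2\log(20\lambda^3/y)\rceil\le T$$
steps.

We have $y^2T'^3\le C$. Since $s\eta^2\le1$ and $s\le p$, we also have $s\eta^2T\le C(1+\log s)\le CL$. Hence, for $r\le T'$,
$$m_r\ge\frac m{30T'^2}+\frac m{30T}\ge cC_1(qLT'+s).\tag{12}$$

The iterate $z^{(r)}$ is independent of $N_r$ and has norm at most $4\lambda^3$. Lemma 6(i) and a net give
$$P\big(\|P_SN_rz^{(r)}\|>2\lambda^2\big)\le2\cdot5^se^{-cm_r}.$$
By (12), the sum of these probabilities over $r\le T'$ is at most $e^{-40qL}$.

Let $D=P_S(I-\Sigma/\lambda)P_S$, so that $\|D\|\le\gamma:=1-\lambda^{-2}$. The vector $z^{(r)}-w$ is supported on $S$, and $P_S\Sigma w=0$. Before any reset, the next iterate therefore equals
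$$w+D(z^{(r)}-w)-\lambda^{-1}P_SN_rz^{(r)}.$$
Outside the exceptional event, its norm is at most $\lambda+\gamma(4\lambda^3+\lambda)+2\lambda\le4\lambda^3$. So no reset occurs in the last $T'$ steps, and
$$\hat w-w=D^{T'}(z^{(T')}-w)-\lambda^{-1}\sum_{r=1}^{T'}D^{r-1}P_SN_rz^{(r)}.$$

The first term has norm at most $5\lambda^3e^{-T'/\lambda^2}\le y/4$. For the $r$th summand, apply Lemma 6(i) conditionally on $z^{(r)}$, with $x=40qLr$. Since $x/m_r\le1200r^3y^2/C_1$,
$$|v^\top D^{r-1}P_SN_rz^{(r)}|\le C\gamma^{r-1}r^3y/\sqrt{C_1}$$
except with probability $2e^{-40qLr}$. These bounds sum to at most $y/2$ for large $C_1$. This proves the first inequality.

For the second, write $\hat g-g^{j,S}=\Sigma(\hat w-w)+N_0\hat w$. The first inequality in the direction of $\Sigma v$ bounds the first term by $\lambda y$. Lemma 6(i), applied conditionally on $\hat w$ with $x=40qL$, bounds the second by $y$. The total failure probability is at most $9e^{-40qL}\le e^{-30qL}$. ∎

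### C.3 Selection

**Lemma 8.** *With probability at least $1-\delta/4$, $\mathrm{Select}(j,R)=\mathrm{Pa}(j)$ simultaneously for all ancestral $R$ and all $j\notin R$ with $\mathrm{Pa}(j)\subset R$.*

**Proof.** *A uniform error bound.* Write $S^*=\mathrm{Pa}(j)$. Since $|S^*|\le\lambda^2/\beta_0^2$, we have $|S^*|\le s$.

For $1\le q\le2s$, at most $(p+1)^q$ sets $S$ satisfy $\max\{1,|S\triangle S^*|\}=q$, and at most $(p+1)^q$ sets $Q$ have size at most $q$. Apply Lemma 7 to a net in each $\mathbb R^Q$. The total failure probability is at most
$$p\sum_{q\ge1}(p+1)^{2q}5^qe^{-30qL}\le\delta/4.$$
Larger sets $Q$ can be cut into blocks of size at most $q$. With $\zeta=4\lambda\eta$, we obtain for all $j$, all $S\not\ni j$ with $|S|\le s$, and all $Q$,
$$\max\big\{\|(\hat w-w^{j,S})_Q\|^2,\ \|(\hat g-g^{j,S})_Q\|^2\big\}\le\zeta^2\big(|Q|+|S\triangle S^*|\big).\tag{13}$$
The rest of the proof is deterministic. Take $C_2$ large enough that $\zeta\le\alpha_2$.

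*One iteration.* Set $\mu=\beta_0^2/(32\lambda^3)$ and $\Phi(S)=\mathrm{Var}(e_{j,S})+\mu|S|$. Consider a step from $S$ to $S'$ with $|S|\le s$. Write $w=w^{j,S}$, $g=g^{j,S}$ and now $q=|S\triangle S^*|$.

The vector $w-P_{I^-}w-\lambda^{-1}P_{I^+}g$ is admissible for the regression on $S'$. Since $g_S=0$ and $\Sigma\preceq\lambda I$,
$$\mathrm{Var}(e_{j,S'})\le\mathrm{Var}(e_{j,S})-\|g_{I^+}\|^2/\lambda+\lambda\|w_{I^-}\|^2.$$
The definitions of $I^\pm$ and (13) give
$$\alpha_1^2|I^+|\le4\|g_{I^+}\|^2+4\zeta^2q,\qquad\|w_{I^-}\|^2\le4\alpha_2^2|I^-|+2\zeta^2q.$$
As $\mu=\alpha_1^2/(8\lambda)=8\lambda\alpha_2^2$, it follows that
$$\Phi(S)-\Phi(S')\ge\frac{\|g_{I^+}\|^2}{2\lambda}+\frac\mu2|I^-|-C\zeta^2q.\tag{14}$$

*The decrease is proportional to $q$.* Let $M=S^*\setminus S$, $E=S\setminus S^*$ and $\Delta=w-w^j$. The vector $\Delta$ is supported on $S\cup S^*\subset R$, and $\Sigma w^j$ vanishes on $R$. Hence
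$$\|\Delta\|^2/\lambda\le\Delta^\top\Sigma\Delta=\Delta_M^\top g_M,\qquad\text{so}\qquad\|\Delta\|\le\lambda\|g_M\|.$$
By (A3), $\beta_0\sqrt{|M|}\le\|\Delta\|$. By (13),
$$\|g_{M\setminus I^+}\|\le\alpha_1\sqrt{|M|}+\zeta\sqrt{2q}\le\|\Delta\|/(2\lambda)+\zeta\sqrt{2q}.$$
Therefore $\|\Delta\|\le2\lambda(\|g_{I^+}\|+\zeta\sqrt{2q})$. Since $w_E=\Delta_E$, (13) also gives $\alpha_2\sqrt{|E\setminus I^-|}\le\|\Delta\|+\zeta\sqrt{2q}$.

Combining these bounds with $q\le|M|+|E\setminus I^-|+|I^-|$ yields
$$\beta_0^2q\le C\big(\|g_{I^+}\|^2+\beta_0^2|I^-|+\zeta^2q\big).$$
Insert this in (14) and recall that $\zeta=4\lambda\beta_0/C_2$. For large $C_2$,
$$\Phi(S)-\Phi(S')\ge c\beta_0^2q.$$

*Termination.* We have $\Phi(\emptyset)\le\lambda$. By induction, every visited set has size at most $\lambda/\mu\le1/(2\eta^2)$, so the size limit is never exceeded. The routine reaches $S^*$ within $\lambda/(c\beta_0^2)\le\eta^{-2}$ steps. At $S^*$, (13) gives $|\hat g_l|\le\zeta\le\alpha_1$ on $R$ and $|\hat w_l|\ge\beta_0-\zeta>\alpha_2$ on $S^*$. Thus the routine stays at $S^*$. ∎

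### C.4 Scores and induction

Let $R_0=\emptyset$, and let $R_i$ be the union of the first $i$ true layers. At most $p$ of these deterministic sets differ from $V$. For the analysis, define $\hat w^k,\hat g^k,\widehat A_{\cdot k},\hat h_k$ from $\mathrm{Reg}_2(k,\mathrm{Pa}(k))$. These are the stored quantities as long as the algorithm has made no mistake.

Condition on the batches $(1,r)$, which fixes every set $\mathrm{Select}(j,R_i)$. Apply Lemma 7 with $a=2$ and $q=1$ to the following cases:

- each pair $(j,\mathrm{Select}(j,R_i))$ with $j\notin R_i$, in all coordinate directions;
- each pair $(k,\mathrm{Pa}(k))$, in all coordinate directions and along the real and imaginary parts of the deterministic vectors $F_{k\cdot}(tA_{jk})$, for $j\in V$ and $t\in\mathcal T$.

There are at most $12p^3\kappa$ applications, so all succeed with probability at least $1-\delta/4$. Each ratio $\rho_l$ or $g^k_l/g^k_k$ is then estimated within $8\lambda^3\eta$. Soft thresholding gives
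$$|\widehat A_{lk}|\le|A_{lk}|,\qquad|\widehat A_{lk}-A_{lk}|\le16\lambda^3\eta.\tag{15}$$

Now condition also on the batches $(2,r)$, and apply Lemma 6(ii) to batch $*$ with $x=CL$. With probability at least $1-\delta/4$, the quantities
$$|\widehat F_{jl}(t)-F_{jl}(t)|,\qquad|\widehat H_{jl}(t)-H_{jl}(t)|,\qquad\big|(\hat w^k)^\top(\widehat F_{k\cdot}-F_{k\cdot})(t\widehat A_{jk})\big|$$
are at most $\eta$ for all $j,k,l$ and $t\in\mathcal T$. The lemma applies because $|t\widehat A_{jk}|\le1/\lambda$ by (15).

Put $z=tA_{jk}$ and $\hat z=t\widehat A_{jk}$. By (3),
$$\begin{aligned}\hat h_k(\hat z)-h_k(z)={}&(\hat w^k)^\top(\widehat F_{k\cdot}-F_{k\cdot})(\hat z)+(\hat w^k)^\top\big(F_{k\cdot}(\hat z)-F_{k\cdot}(z)\big)\\&+(\hat w^k-w^k)^\top F_{k\cdot}(z).\end{aligned}$$
Each term has modulus at most $C\eta$, by the events above, (9) and (15). Also $|h_k(z)|\le C|A_{jk}|$. Hence, for $b\in\{j,l\}$,
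$$\begin{aligned}&\sum_{k\in R_i}\Big|\widehat A_{bk}\widehat A_{lk}\hat h_k(t\widehat A_{jk})-A_{bk}A_{lk}h_k(tA_{jk})\Big|\\&\qquad\le C\eta\sum_k\Big(|A_{bk}A_{lk}|+|A_{jk}|\big(|A_{bk}|+|A_{lk}|\big)\Big)\le C\eta.\end{aligned}$$
The last step uses Cauchy–Schwarz and $\|A\|\le\lambda$, so the bound does not depend on $|R_i|$.

Thus $F^{R_i}_{jl}$, $H^{R_i}_{jl}$ and $\rho_l$, all of which are bounded by $C$, are estimated within $C\eta$. Choose $C_3$ so that every score along the sequence $(R_i)$ has error at most $C_3\eta$.

Suppose the algorithm has correctly reached $R=R_i$.

- If $j$ is in the next layer, Lemma 8 gives $\widehat S_j=\mathrm{Pa}(j)$. Its true score is zero by Theorem 2(i), so it is accepted.
- Any other $j\notin R_i$ has a parent outside $R_i$, and hence outside $\widehat S_j$. By Theorem 2(ii) and (11), it is rejected.

Induction gives $\widehat G=G$. The coordinate bounds from Lemma 7 give the claim about $\widehat B$. The four exceptional events have total probability at most $\delta$.

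Finally, there are at most $p^2$ calls to Select, each with $\lceil\eta^{-2}\rceil\le n$ iterations. Under (6), $T$ and $|\mathcal T|$ are $O(n)$. Every other step is a matrix–vector product, a sum over nodes or an average over records. The running time is therefore polynomial. ∎

## Appendix D: Proofs of Lemma 4 and Corollary 5

Single variables may be recorded far more often than pairs. We therefore construct two orientations of an edge that have *exactly* the same univariate marginals.

**Construction.** Put $\mu=\lambda\nu^{1/4}\le1/2$. For $r\ge0$, let $\xi_r=\gamma_r+\mu b_r$, where the $\gamma_r$ are standard normal, the $b_r$ are uniform signs, and all are independent. Define
$$Y_1=\sum_{r\ge1}\beta^{r-1}\xi_r,\qquad Y_2=\beta Y_1+\xi_0.$$
Then $Y_1$ and $Y_2$ have the same law. Let $P$ and $P'$ be the laws of $(Y_1,Y_2)$ and $(Y_2,Y_1)$. They are LiNGAMs with opposite edges of weight $\beta$.

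Both errors have sub-Gaussian norm below $4$. The covariance matrix is $(1+\mu^2)\Gamma$, where
$$\Gamma=\frac1{1-\beta^2}\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix},$$
so its eigenvalues lie in $[2/3,5/2]$.

Write $\mu_r=\mu\beta^r$. The functions $h$ of $\xi_0$ and $Y_1$ are, respectively,
$$-\mu^2\tan^2(\mu t)\qquad\text{and}\qquad-\sum_{r\ge0}\mu_r^2\tan^2(\mu_rt).$$
At $t=\lambda^{-2}$, both have modulus at least $\mu^4\lambda^{-4}=\nu$. For $|t|\le1/\lambda$, both derivatives have modulus at most $3\mu^4/\lambda=3\lambda^3\nu$. Thus (A1)–(A4) hold under (7).

**Divergence.** The law $P$ is the convolution of $N(0,\Gamma)$ with the law of $\mu U$, where
$$U=\Big(\sum_{r\ge1}\beta^{r-1}b_r,\ \sum_{r\ge0}\beta^rb_r\Big).$$
Form $U'$ from $U$ by interchanging $b_0$ and $b_1$ and then swapping the two coordinates. Then $P'$ is the convolution of $N(0,\Gamma)$ with the law of $\mu U'$. Both $U$ and $U'$ are within $2\beta$ of $(b_1,b_0)$ in each coordinate.

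Let $Z=\mu\Gamma^{-1/2}U$ and $Z'=\mu\Gamma^{-1/2}U'$. These vectors are symmetric, have equal covariance, and satisfy
$$\|Z\|,\|Z'\|\le4\mu,\qquad\|Z-Z'\|\le8\mu\beta.$$
Let $\phi$ be the standard normal density on $\mathbb R^2$. After multiplication by $\Gamma^{-1/2}$, the two laws have densities $f=\mathbb E\phi(\cdot-Z)$ and $\tilde f=\mathbb E\phi(\cdot-Z')$. The identity $\int\phi(x-z)\phi(x-z')/\phi(x)\,dx=e^{z^\top z'}$ gives
$$\int\frac{(f-\tilde f)^2}{\phi}=\sum_{r\ge0}\frac{\|\mathbb EZ^{\otimes r}-\mathbb EZ'^{\otimes r}\|_F^2}{r!}\le\sum_{r\ge4}\frac{\{2r\beta(4\mu)^r\}^2}{r!}\le C\beta^2\mu^8.$$
The terms with $r\le3$ vanish, and the others are bounded by telescoping the tensor powers. Jensen's inequality gives $\tilde f\ge e^{-\mathbb E\|Z'\|^2/2}\phi\ge e^{-2}\phi$. Therefore
$$\mathrm{KL}(P,P')\le\chi^2(P,P')\le C\beta^2\nu^2.$$

**Proof of Lemma 4.** Place an independent copy of the construction on each pair in $\mathcal M$. Make the other nodes isolated, with the law of $\xi_0$. Orient the pairs independently and uniformly at random. Every resulting model lies in $\mathcal F_p$.

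A record containing only one of $a,b$ has the same law under both orientations of $\{a,b\}$. The two laws of the data on this pair therefore have divergence at most $C\beta^2\nu^2n_{ab}$. By Bretagnolle–Huber, its Bayes error $\pi_{ab}$ is at least $\frac14e^{-C\beta^2\nu^2n_{ab}}$.

The posterior factorizes over pairs. Hence the largest possible probability of recovering all orientations is $\prod(1-\pi_{ab})\le\exp(-\sum\pi_{ab})$. ∎

**Proof of Corollary 5.** (i) By averaging, some collection of $\lfloor p/2\rfloor\ge p/3$ disjoint pairs has mean count at most $\bar m$. If the worst-case error is at most $\delta$, Lemma 4 and Jensen's inequality give
$$(p/12)\,e^{-C\beta^2\nu^2\bar m}\le-\log(1-\delta)\le2\delta.$$
This is the first bound. Taking $\mathcal M$ to be a single least-observed pair gives the second.

(ii) Chernoff's bound gives $m\ge n\varrho/2$ except with probability $p^2e^{-n\varrho/8}$. Theorem 3, applied conditionally on the design with $\delta/2$ in place of $\delta$, proves the upper bound.

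For the lower bound, fix $\lfloor p/2\rfloor$ disjoint pairs in advance. By Markov's inequality, their mean count is at most $2n\varrho$ with probability at least $1/2$. The prior used for Lemma 4 does not depend on the design, so its Bayes error bound can be averaged over designs. Worst-case error at most $\delta$ then implies
$$(p/12)\,e^{-2C\beta^2\nu^2n\varrho}\le-\log(1-2\delta)\le4\delta.$$
Since $p/\delta\ge200$, this gives $n\gtrsim\log(p/\delta)/(\varrho\beta^2\nu^2)$. ∎
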